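# Approximations to the Busy Beaver Numbers Are Robustly Learnable

Claude

*Autonomous unpublished manuscript*

## Abstract

Stephan and Zeugmann (2002) used the class $\mathcal U(A)$ of time-bounded approximations to a recursively enumerable set $A$ as a test case for natural learnability. They asked whether some $\mathcal U(A)$ is robustly $BC$-learnable but not robustly $EX$-learnable, and whether some $\mathcal U(A)$ is reliably $BC$-learnable but not reliably $EX$-learnable. We answer both questions affirmatively.

Moreover, the approximations to a subsequence of Radó's busy beaver numbers yield a class $\mathcal C$, closed under finite variants and defined without self-reference, all of whose effective images are $BC$-learnable. For Kleene's complexity measure, $\mathcal C$ is not $EX$-learnable. Learning its $n$-fold join robustly then takes exactly $n+1$ machines in the sense of $EX$ and exactly $\lfloor n/2\rfloor+1$ machines in the sense of $BC$. We determine both numbers for a family of sets that includes the deficiency sets.

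Finally, no class outside $NUM$ that is closed under finite variants can do with fewer than $n+1$ $EX$-machines. The proof also establishes Bārzdiņš' conjecture, even for probabilistic learners, for all classes closed under joins.

## 1 Introduction

A learner receives the values of a recursive function and outputs programs. It succeeds in the sense of $EX$ if these converge to a correct program, and in the sense of $BC$ if almost all of them are correct. Gold's [8] identification by enumeration learns every class in $NUM$, the family of subclasses of effectively enumerable classes of total functions. Above $NUM$ lie $EX$, $BC$ [4] and infinite hierarchies of teams [19] and probabilistic learners [16].

The classical witnesses for these separations consist of functions that describe themselves. Bārzdiņš conjectured that only $NUM$ remains if $EX$-learnability has to be *robust*, that is, preserved by effective transformations (cf. [21]). This was refuted by Fulk [7] and by Jain, Smith and Wiehagen [11], and Jain [9] separated $BC$ from $EX$ robustly. Ott and Stephan [15] proved the conjecture for classes closed under finite variants. Using branches of recursive trees, they also showed that $BC$-learners and teams go beyond $NUM$ under their stronger notion of hyperrobustness.

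Stephan and Zeugmann [20] asked how robustness treats classes that arise naturally. Following Blum and Blum [2], they considered the functions which tell whether $x$ has entered a recursively enumerable (r.e.) set $A$ by time $t(x)$, for a monotone complexity function $t$. These form an $EX$-learnable class $\mathcal U(A)$. They found that these classes are robustly learnable if the complexity measure codes programs into running times. For natural measures, on the other hand, one operator maps the approximations to the halting problem onto all recursive sets. This suggests that robustness beyond $NUM$ is confined to classes made for the purpose. We therefore pursue two questions.

(1) Can a natural class of approximations be robustly learnable for a reason other than enumeration or coding?

(2) How close can such a class come to the best robust learnability possible outside $NUM$?

Our main example uses Radó's [17] function $S$, where $S(m)$ is the longest halting time of an $m$-state Turing machine. Take the approximations to the complement of
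$$\{S(2),\ S(4),\ S(16),\ S(256),\ \ldots\},$$
add the cofinite sets, and close under finite variants. Call the result $\mathcal C$, and let $\mathcal C^n$ be the class of $n$-fold joins of its members. The least numbers of machines needed are as follows (cf. Theorem 17).

| | to learn $\mathcal C^n$ | to learn each effective image of $\mathcal C^n$ |
|---|---|---|
| $EX$ | $n+1$ | $n+1$ |
| $BC$ | $1$ | $\lfloor n/2\rfloor+1$ |

The upper bounds hold for every complexity measure. The lower bounds are proved for the measure given by Kleene's normal form. Thus one class of approximations yields the non-union theorem, the separation of $BC$ from $EX$ and both team hierarchies, all of them robustly.

The example rests on three general results. First, $n+1$ $EX$-machines suffice for every hypersimple set (cf. Theorem 4). Second, this bound is optimal among *all* classes outside $NUM$ that are closed under finite variants (cf. Theorem 8). The case $n=1$ is the theorem of Ott and Stephan mentioned above. Third, for sets enumerated like deficiency sets, the number of $BC$-machines is either $\lfloor n/2\rfloor+1$ or $n+1$, and a condition on the gaps in the complement decides which (cf. Corollary 16). The two questions of [20] about $BC$-learning are answered in Corollary 13 and Theorem 14.

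Learning isolated branches of trees is an established technique (cf. [13,15]). Thin classes go back to Martin and Pour-El [14], and Cenzer, Downey, Jockusch and Shore [5] obtained countable thin classes from retraceable sets. We combine these tools with the following observation: when a candidate for the time bound diverges, the data compatible with it form a $\Pi^0_1$ class whose structure is controlled by $A$.

## 2 Preliminaries

We use the notation of Rogers [18]. The class of recursive functions is denoted by $\mathcal R$. Sets are identified with their characteristic functions, and finite variants of sets are understood to be sets. We write $f|m$ for $(f(0),\ldots,f(m-1))$ and $\preceq$ for the prefix relation. Joins are defined by
$$(f_1\oplus\cdots\oplus f_n)(nx+i-1)=f_i(x),$$
and $\mathcal V^n$, $n\ge1$, is the class of $n$-fold joins of members of $\mathcal V$. Throughout, $(\varphi,\Phi)$ is a complexity measure in the sense of Blum [3]. The word "steps" refers to a fixed universal Turing machine.

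**Definition 1.** A recursive function $M$ on strings *$EX$-learns* $f$ if the sequence $M(f|m)$ converges to a program for $f$. It *$BC$-learns* $f$ if $\varphi_{M(f|m)}=f$ for almost all $m$. It *diverges* on $f$ if it changes its hypothesis infinitely often. By $ex(\mathcal V)$ and $bc(\mathcal V)$ we denote the least size of a team of learners such that every $f\in\mathcal V$ is learned, in the respective sense, by some member.

By Pitt's theorem [16], $\mathcal V$ is $EX$-learnable with probability at least $p>0$ iff $ex(\mathcal V)\le 1/p$, and likewise for $BC$.

**Definition 2** (cf. [2,12,15])**.** An $EX$-learner is *reliable* if it diverges on every recursive function that it does not learn. A $BC$-learner may output an alarm symbol in place of a program. It is *reliable* if it gives infinitely many alarms on every recursive function that it does not learn.

**Definition 3.** A recursive operator $\Theta$ is *admissible* for $\mathcal V$ if $\Theta(\mathcal V)\subseteq\mathcal R$, and *general recursive* if it maps all total functions to total functions. Let
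$$ex^{\rm rob}(\mathcal V)=\sup_\Theta\, ex(\Theta(\mathcal V)),\qquad bc^{\rm rob}(\mathcal V)=\sup_\Theta\, bc(\Theta(\mathcal V)),$$
where $\Theta$ ranges over the general recursive operators. A class is *robustly* learnable if the respective number is $1$.

The family $NUM$ is closed under finite unions, joins, adding finite variants and taking general recursive images.

Call a learner *normal* if, whenever it converges on $f$ to $q$, the function $\varphi_q$ agrees with $f$ wherever it is defined.

**Lemma 1.** *There is an effective list of normal learners that contains a learner for every $EX$-learnable class.*

*Proof.* There is an effective list of total learners that suffices for $EX$ (cf. [10]). Whenever the hypothesis on $f|m$ is seen within $m$ steps to contradict $f|m$, replace it by the number $m$. ∎

Next we define the classes to be studied.

**Definition 4.** An *enumeration* of $A$ is a map $T\colon\mathbb N\to\mathbb N\cup\{\infty\}$ such that $A=\{x\mid T(x)<\infty\}$ and the relation $T(x)\le s$ is recursive. Put
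$$A_s=\{x\mid T(x)\le s\},\qquad A[t]=\{x\mid T(x)\le t(x)\}.$$
A *clock* is a total non-decreasing complexity function. Let $\mathcal U(A)=\{A[t]\mid t\text{ is a clock}\}$. The class $\mathcal C(A)$ consists of the finite variants of members of $\mathcal U(A)$ and the cofinite sets.

The class of Blum and Blum arises from $T(x)=\Phi_x(x)$. The classes in [20] arise from *one-one enumerations* $a_0,a_1,\ldots$ of $A$, with $T(a_s)=s$. We shall use two results of [20], valid for all one-one enumerations and all measures.

- If $A$ is half of a recursively inseparable pair, or is neither recursive nor high, then $\mathcal U(A)\notin NUM$ [20, Theorem 7].
- If $A$ is hypersimple and not high, then $\mathcal U(A)$ is not reliably $EX$-learnable [20, Theorem 11].

As in [20], a measure is *interpolating* if overwriting finitely many initial values of a complexity function by natural numbers always yields a complexity function.

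In *Kleene's measure*, a program is a pair $(u,r)$ of primitive recursive definitions. Its complexity on $x$ is the least $s$ with $r(x,s)=0$, and its value is $u(x,s)$. This measure is interpolating, and its clocks are exactly the non-decreasing total functions with primitive recursive graph. We speak of the *standard setting* if this measure is used and the relation $T(x)\le s$ is primitive recursive. Every r.e. set has such an enumeration.

**Lemma 2.** *Let $A$ be non-recursive. There is a recursive sequence $b_0<b_1<\cdots$ with $0<T(b_0)<T(b_1)<\cdots<\infty$. For every non-empty binary string $\sigma$ there is a non-decreasing, eventually constant function $u_\sigma$ such that the values of $A[u_\sigma]$ at $b_0,b_1,\ldots$ form the sequence $\sigma0^\infty$.*

*Proof.* The $b_i$ can be found by search, since every $A\setminus A_s$ is infinite. Put $b_{-1}=-1$. For $i<|\sigma|$, let $u_\sigma$ have the value $T(b_i)-1+\sigma(i)$ on $(b_{i-1},b_i]$, and let it keep its last value afterwards. ∎

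All $\Pi^0_1$ classes below are classes of sets. Their emptiness is semi-decidable from an index, and their projections are again $\Pi^0_1$. A $\Pi^0_1$ class $Q$ is *thin* if each of its $\Pi^0_1$ subclasses is open in $Q$.

## 3 Approximating Hypersimple Sets

A coinfinite r.e. set $A$ is hypersimple iff, for every recursive $h$ with $h(y)\ge y$, there are infinitely many $y$ with $[y,h(y)]\subseteq A$ (cf. [20, Lemma 6]).

We first set up the hypotheses of our learners. Let $t_e(x)=\Phi_e(x)$ if $\Phi_e(0),\ldots,\Phi_e(x)$ are defined and non-decreasing, and let $t_e(x)=\infty$ otherwise. The relation $t_e(x)\le s$ is recursive.

A *proper candidate* is a pair $c=(\sigma,e)$, where $\sigma$ is a binary string. It defines a partial recursive function $F_c$ that begins with $\sigma$. For $x\ge|\sigma|$, the value $F_c(x)$ is defined iff $t_e(x)<\infty$, and then it is the truth value of $T(x)\le t_e(x)$. Let $P_c$ be the class of sets that extend $F_c$ and contain every $x\in A$ with $x\ge|\sigma|$ and $T(x)\le t_e(x)$. A *trivial candidate* $c$ is a canonical description of a cofinite set $F_c$, with $P_c=\{F_c\}$.

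The classes $P_c$ are uniformly $\Pi^0_1$. If $F_c$ is total, then $P_c=\{F_c\}$, and the total $F_c$ are exactly the members of $\mathcal C(A)$. Otherwise we call $c$ *stuck*. Then $F_c$ is a finite string $\rho$, and
$$P_c=\{X\succeq\rho\mid X\supseteq A\cap[|\rho|,\infty)\}.$$
For an $n$-tuple $c$ of candidates, define $F_c$ and $P_c$ by taking joins. The *weight* of $c$ is the number of its proper entries.

**Lemma 3.** *Let $A$ be hypersimple. Every non-empty $\Pi^0_1$ subclass of $P_c$ has a member whose components at the stuck entries are cofinite.*

*Proof.* First let $c$ be a single stuck candidate with $F_c=\rho$. Suppose that the subclass is the set of branches of a recursive tree $D$ and has no cofinite member. For each $y$ we can then compute $h(y)\ge y$ such that no string $\tau1^{h(y)-y+1}$ with $|\tau|=y$ lies in $D$. Choose $y\ge|\rho|$ with $[y,h(y)]\subseteq A$. Every member of $P_c$ begins with one of these strings, so the subclass is empty.

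For a tuple, project the subclass to a stuck entry and choose a cofinite set in the projection. The members having this component form a non-empty $\Pi^0_1$ class. Repeat this for the other stuck entries. ∎

**Theorem 4.** *Let $A$ be hypersimple, with any enumeration and any complexity measure. Then $ex(\Theta(\mathcal C(A)^n))\le n+1$ for every operator $\Theta$ admissible for $\mathcal C(A)^n$.*

*Proof.* For $g\in\Theta(\mathcal C(A)^n)$, let $w(g)$ be the least weight of a tuple $c$ such that $F_c$ is total and $\Theta(F_c)=g$.

*Claim 1. $\Theta(X)$ is total for all tuples $c$ and all $X\in P_c$.*

For each $x$, the class $\{X\in P_c\mid\Theta(X)(x)\uparrow\}$ is $\Pi^0_1$. If it were non-empty, Lemma 3 would give it a member in $\mathcal C(A)^n$, contrary to admissibility.

*Claim 2. If $c$ has weight $j$ and $g\in\Theta(P_c)$, then $c$ has at most $j-w(g)$ stuck entries.*

Since $g$ is recursive, Claim 1 shows that $\{X\in P_c\mid\Theta(X)=g\}$ is a non-empty $\Pi^0_1$ class. By Lemma 3 we can replace the stuck entries of $c$ by trivial ones so that the resulting tuple $c'$ satisfies $\Theta(F_{c'})=g$. The weight of $c'$ is at least $w(g)$. This proves Claim 2.

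Say that $g$ *refutes* $c$ if $g\notin\Theta(P_c)$. By compactness, this is semi-decidable from the values of $g$. For $j=0,\ldots,n$, the learner $M_j$ lists the tuples of weight $j$. It outputs a program for $\Theta(F_c)$, where $c$ is the first tuple for which it has not yet found a refutation.

If $w(g)=j$, then $M_j$ settles on a tuple $c$ with $g\in\Theta(P_c)$. By Claim 2, no entry of $c$ is stuck. Hence $\Theta(F_c)=g$. ∎

No transformation is needed to see that the bound is sharp. For $n=1$, the following argument is essentially that of [20, Theorem 11].

**Theorem 5.** *If $A$ is hypersimple and $\mathcal U(A)\notin NUM$, then $ex(\mathcal C(A)^n)=n+1$.*

*Proof.* Suppose that normal learners $M_1,\ldots,M_n$ learn $\mathcal C(A)^n$ as a team. We prove the following for $j=0,\ldots,n$. The case $j=n$ is a contradiction.

*Claim. There are $X_1,\ldots,X_j\in\mathcal U(A)$ such that, for all cofinite $Z_{j+1},\ldots,Z_n$, at least $j$ learners diverge on $X_1\oplus\cdots\oplus X_j\oplus Z_{j+1}\oplus\cdots\oplus Z_n$.*

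The case $j=0$ is trivial. Assume the claim for some $j<n$. For a tuple $Z=(Z_{j+2},\ldots,Z_n)$ of cofinite sets, write $[X,Z]$ for the join of $X_1,\ldots,X_j,X,Z_{j+2},\ldots,Z_n$. Let $I\subseteq\{1,\ldots,n\}$ have $j$ elements.

Consider $G=[\tau1^\infty,Z]$ with $\tau\in\{0,1\}^y$. At least $j$ learners diverge on $G$, and a further one learns it. Thus, for all large $h$, some $M_i$ with $i\notin I$ satisfies one of the following conditions.

(A) It changes its hypothesis between $G|ny$ and $G|nh$.

(B) Its hypothesis on $G|ny$ converges within $h$ steps on all arguments below $ny$.

Uniformly in $Z$ and $I$, we can compute a number $h(y)\ge y$ that works for all $\tau\in\{0,1\}^y$.

Given $Z$, $I$, an index $e$ and programs $q_i$ for $i\notin I$, consider the following algorithm.

> "On input $x$, find $y>x$ and $s$ with $[y,h(y)]\subseteq A_s$. If $\Phi_e(x)\le s$, output the truth value of $T(x)\le\Phi_e(x)$. Otherwise, output $\varphi_{q_i}(nx+j)$ for the least $i\notin I$ for which this converges within $h(y)$ steps. Output $0$ if there is no such $i$."

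Since $A$ is hypersimple, the algorithm is total for all parameters.

Suppose that $\Phi_e$ is a clock, that $X=A[\Phi_e]$, and that every $M_i$ with $i\notin I$ converges on $[X,Z]$ to $q_i$. Then the algorithm computes $X(x)$ for almost all $x$. This is clear if $\Phi_e(x)\le s$. Otherwise, monotonicity gives $[y,h(y)]\subseteq X$. So $[X,Z]$ agrees below $nh(y)$ with the function $G$ belonging to $\tau=X|y$. For large $x$, convergence excludes (A). Hence (B) holds, and the value found is correct by normality.

Consequently, those $X\in\mathcal U(A)$ for which some $Z$ and $I$ make all learners outside $I$ converge on $[X,Z]$ form a class in $NUM$. Choose $X_{j+1}\in\mathcal U(A)$ outside this class. For every $Z$, the set of learners diverging on $[X_{j+1},Z]$ is contained in no $I$. So it has at least $j+1$ elements. ∎

## 4 Robust Learning of Joins

We now leave approximations aside and show that the bound of Theorem 4 cannot be improved by choosing a different class.

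**Definition 5.** A class $\mathcal V\subseteq\mathcal R$ is *nowhere enumerable* if there is a general recursive operator $\Lambda$ such that, for every binary string $\sigma$, the class $\mathcal V_\sigma=\{f\in\mathcal V\mid\sigma\preceq\Lambda(f)\}$ is not in $NUM$.

**Lemma 6.** *A class $\mathcal V\notin NUM$ is nowhere enumerable in each of the following cases.*

(a) *$\mathcal V$ is closed under finite variants.*

(b) *$f\oplus g\in\mathcal V$ for all $f,g\in\mathcal V$.*

(c) *$\mathcal V=\mathcal U(A)$, where $A$ is non-recursive and the measure is interpolating.*

*Proof.* For (a), let $\Lambda$ be the identity. Every member of $\mathcal V$ has a finite variant in $\mathcal V_\sigma$.

For (b), choose $f_0,f_1\in\mathcal V$ and $d$ with $f_0(d)\ne f_1(d)$. The $i$-th *column* of $h$ is $h_i(x)=h(2^i(2x+1)-1)$. Let $\Lambda(h)(i)$ be the truth value of $h_i(d)=f_1(d)$. If $|\sigma|=m$, then $\mathcal V_\sigma$ contains
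$$f_{\sigma(0)}\oplus(f_{\sigma(1)}\oplus(\cdots\oplus(f_{\sigma(m-1)}\oplus f)\cdots))$$
for every $f\in\mathcal V$. So a general recursive image of $\mathcal V_\sigma$ contains $\mathcal V$.

For (c), let $\Lambda(X)(i)=X(b_i)$, using Lemma 2. Given a non-empty $\sigma$ and an unbounded clock $t$, let $t'$ equal $u_\sigma$ up to $b_{|\sigma|-1}$ and $\max(u_\sigma,t)$ afterwards. Then $t'$ is a non-decreasing finite variant of $t$. Thus $A[t]$ has the finite variant $A[t']\in\mathcal V_\sigma$. The bounded clocks yield only finite variants of the sets $A_s$, and these form a class in $NUM$. So $\mathcal V_\sigma\in NUM$ would imply $\mathcal V\in NUM$. ∎

**Lemma 7.** *There is a general recursive operator $\Xi$ whose values are sets and which satisfies $\Xi(\mathcal V)\notin NUM$ whenever $\mathcal V\notin NUM$.*

*Proof.* Let $\vartheta_0,\vartheta_1,\ldots$ list the binary partial recursive functions. Put $2\langle y,v\rangle$ into $\Xi(f)$ iff $f(y)=v$. Put $z=2\langle k,i,y\rangle+1$ into $\Xi(f)$ iff $\vartheta_k(i,z)$ converges to $0$ within $f(y)$ steps.

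Suppose that $\vartheta_k$ is total and enumerates a superclass of $\Xi(\mathcal V)$. Let $r(i,y)$ be the number of steps taken by $\vartheta_k(i,2\langle k,i,y\rangle+1)$. If $\Xi(f)=\vartheta_k(i,\cdot)$, then $f(y)<r(i,y)$ for all $y$. Hence $f(y)$ is the least $v<r(i,y)$ with $\vartheta_k(i,2\langle y,v\rangle)=1$. With default value $0$, this bounded search enumerates a class of total functions containing $\mathcal V$. ∎

The next proof iterates the padding idea of Ott and Stephan [15]. The padding at each level is supplied by the functions chosen at the earlier levels.

**Theorem 8.** *If $\mathcal V$ is nowhere enumerable, then one can find, effectively in $n$, a general recursive operator $\Theta_n$ with $ex(\Theta_n(\mathcal V^n))\ge n+1$.*

*Proof.* Number the $n$-tuples of learners from Lemma 1, and let $M_1,\ldots,M_n$ be the tuple with number $k$. For $\tau\preceq\eta$, call $M_i$ *active on* $(\tau,\eta)$ if it changes its hypothesis between $\tau$ and $\eta$, or if $\varphi_{M_i(\tau)}(|\tau|)$ converges within $|\eta|$ steps.

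For binary strings $\tau$ we define sequences $\Omega^k_j(\tau;X_1,\ldots,X_j)$ extending $\tau$. Let $\Omega^k_0(\tau)=\tau0^\infty$. The sequence $\Omega^k_{j+1}(\tau;X_1,\ldots,X_j,X)$ is produced as follows.

> "Output $\tau_0=\tau$. When $\tau_x$ has been output, continue along $\Omega^k_j(\tau_xX(x);X_1,\ldots,X_j)$. Stop at the first prefix $\eta\succeq\tau_xX(x)$ such that at least $j+1$ learners are active on $(\tau_x,\eta)$. Put $\tau_{x+1}=\eta$ and go on with $x+1$."

The output is infinite even if some $\eta$ is never found. So these operators are total, and they are computable uniformly in all parameters.

On input $f_1\oplus\cdots\oplus f_n$, the operator $\Theta_n$ reads $\Lambda(f_n)$, treating non-zero values as $1$. It takes for $j$ the number of ones among the first $n$ bits. Then it reads a string $\tau=a_1\cdots a_m$ from the code $1a_11a_2\cdots1a_m0$, copying each $a_i$ to the output at once. If the code ends, it continues along
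$$\Omega^k_j(\tau;\Xi(f_1),\ldots,\Xi(f_j)),$$
where $k$ is the number of leading zeros of $\tau$. Thus $\Theta_n$ is general recursive.

Suppose that team number $k$ learns $\Theta_n(\mathcal V^n)$. We omit the superscript $k$ and consider only strings $\tau\succeq0^k1$. No $\mathcal V_\sigma$ is empty. Hence the team learns $\Omega_j(\tau;X_1,\ldots,X_j)$ for all $j<n$, all $\tau$ and all $X_1,\ldots,X_j\in\Xi(\mathcal V)$. Let $\sigma$ be a string that codes $j=n$ and $\tau=0^k1$.

*Claim. For each $j\le n$ there are $X_1,\ldots,X_j\in\Xi(\mathcal V_\sigma)$ such that, for every $\tau$, at least $j$ learners diverge on $\Omega_j(\tau;X_1,\ldots,X_j)$.*

This is trivial for $j=0$. Assume it for $j<n$. For every $\tau$ and every bit $a$, at least $j$ learners diverge on $\Omega_j(\tau a;X_1,\ldots,X_j)$, and a further one learns this function. The latter either changes its hypothesis after $\tau$ or has a total hypothesis on $\tau$. So at least $j+1$ learners eventually become active. Therefore, in the construction of $\Omega_{j+1}(\tau;X_1,\ldots,X_j,X)$, all $\tau_x$ exist for every $X$. They are computable from $\tau$ and $X|x$.

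For a $j$-element set $I\subseteq\{1,\ldots,n\}$, we define a bit $\alpha_{\tau,I}(X|x)$. Compute $\tau_x$ and the string $\eta$ that would become $\tau_{x+1}$ if $X(x)=0$. Take the least $i\notin I$ such that $M_i$ is active on $(\tau_x,\eta)$. If $M_i$ changes its hypothesis there, the bit is $0$. Otherwise it is the least bit different from $\varphi_{M_i(\tau_x)}(|\tau_x|)$.

If $X(x)=\alpha_{\tau,I}(X|x)$, then $M_i$ changes its hypothesis somewhere after $\tau_x$ on $\Omega_{j+1}(\tau;X_1,\ldots,X_j,X)$. In the first case this holds because $\tau_{x+1}=\eta$. In the second it holds by normality. So, if this equation holds for infinitely many $x$, some learner outside $I$ diverges.

The functions $\alpha_{\tau,I}$ are uniformly recursive. A set that satisfies $X(x)=1-\alpha_{\tau,I}(X|x)$ for almost all $x$ is generated by this recursion from $\tau$, $I$ and an initial segment. These sets therefore form a class in $NUM$. By Lemma 7 we can choose $X_{j+1}\in\Xi(\mathcal V_\sigma)$ outside it. Then, for every $\tau$ and every $I$, a learner outside $I$ diverges. This proves the claim.

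By the choice of $\sigma$, the function $\Omega_n(0^k1;X_1,\ldots,X_n)$ belongs to $\Theta_n(\mathcal V^n)$. All $n$ learners diverge on it, a contradiction. ∎

For classes closed under joins we obtain a strong form of Bārzdiņš' conjecture.

**Corollary 9.** *Let $\mathcal V\subseteq\mathcal R$ be closed under $\oplus$. Then $\mathcal V\in NUM$ iff every general recursive image of $\mathcal V$ is $EX$-learnable with some positive probability, which may depend on the operator.*

*Proof.* One direction is clear. Let $\mathcal V\notin NUM$, and take $\Lambda$ and the columns $h_i$ from Lemma 6(b). On input $f\oplus h$, copy $\Lambda(f)$ up to its first $1$. If the string copied is $0^{n-1}1$, continue with $\Theta_n(h_0\oplus\cdots\oplus h_{n-1})$. This operator is general recursive. Any $n$ members of $\mathcal V$ are the first $n$ columns of a member of $\mathcal V$. So the image of $\mathcal V$ contains $0^{n-1}1g$ for all $n$ and all $g\in\Theta_n(\mathcal V^n)$. No finite team learns it, and Pitt's theorem applies. ∎

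## 5 Reliable and Robust $BC$-Learning

A $BC$-learner need not eliminate every stuck candidate. It can predict from one if the data isolate the target.

**Lemma 10.** *Let $Q_0,Q_1,\ldots$ be uniformly $\Pi^0_1$, and let the recursive operator $\Theta$ be total on all their members. There is a learner with the following behavior on every $g\in\mathcal R$.*

(a) *If $g$ lies in no $\Theta(Q_k)$, it gives infinitely many alarms.*

(b) *If $k$ is least with $g\in\Theta(Q_k)$, and the fibre $\{X\in Q_k\mid\Theta(X)=g\}$ is open in $Q_k$, then it $BC$-learns $g$.*

*Proof.* The learner keeps the least $k$ for which it has not yet verified $g\notin\Theta(Q_k)$. It gives an alarm whenever $k$ changes. Otherwise, on $g|m$, it outputs the following program.

> "On input $x$, search for a $v$ such that the $\Pi^0_1$ class $\{X\in Q_k\mid\Theta(X)|m=g|m,\ \Theta(X)(x)\ne v\}$ is empty. Output $v$."

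Assertion (a) is clear. In (b), the learner settles on $k$. The complement of the fibre in $Q_k$ is compact, and $\Theta$ is continuous on $Q_k$. So, for large $m$, every $X\in Q_k$ with $\Theta(X)|m=g|m$ lies in the fibre. The fibre is non-empty, and hence the search succeeds exactly for $v=g(x)$. ∎

The fibre is a $\Pi^0_1$ class, so it is always open if $Q_k$ is thin.

**Definition 6.** An enumeration $T$ is *nested* if $x<y<T(x)$ implies $T(y)\le T(x)$. For coinfinite $A$, let $\nu(x)$ be the least non-element of $A$ above $x$. A *gap bound* for $A$ is a partial recursive function $\psi$ such that $dom(\psi)\setminus A$ is infinite and $\psi(x)\ge\nu(x)$ for all $x\in dom(\psi)\setminus A$.

Every recursive function $\kappa$ gives the nested enumeration
$$T_\kappa(x)=\min\{s>x\mid\kappa(s)\le\kappa(x)\}.\tag{1}$$
Indeed, $x<y<T_\kappa(x)<\infty$ implies $\kappa(y)>\kappa(x)\ge\kappa(T_\kappa(x))$. If $\kappa$ is one-one, then $T_\kappa$ enumerates Dekker's [6] deficiency set, which is Turing equivalent to the range of $\kappa$.

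The last part of the next lemma adapts the idea of [5] that a sufficiently sparse retraceable set gives a thin class.

**Lemma 11.** *Let $T$ be a nested enumeration of a non-recursive set $A$. Then $A$ is hypersimple. For single candidates $c$ there are uniformly $\Pi^0_1$ classes $Q_c\subseteq P_c$ with the following properties.*

(a) *If $F_c$ is total, then $Q_c=\{F_c\}$.*

(b) *Every recursive member of $Q_c$ is isolated in $Q_c$.*

(c) *If $A$ has no gap bound, then $Q_c$ is thin.*

*Proof.* If $x\in A$, then all numbers strictly between $x$ and $T(x)$ are in $A$. Suppose that $h$ is recursive and $[y,h(y)]\not\subseteq A$ for almost all $y$. Then $T(x)\le h(x+1)$ for almost all $x\in A$, which makes $A$ recursive. Thus $A$ is hypersimple.

For trivial $c$ let $Q_c=P_c$. For $c=(\sigma,e)$ let
$$Q_c=\{X\in P_c\mid X(x)\le X(y)\text{ whenever }|\sigma|\le x<y<T(x)\}.$$
If $F_c$ is total and $F_c(x)=1$ for such $x$ and $y$, then $T(y)\le T(x)\le t_e(x)\le t_e(y)$. This proves (a).

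Now let $c$ be stuck, with $F_c=\rho$. Let $A^\rho$ be $A$ with its initial values overwritten by $\rho$. For $y\ge|\rho|$ with $y\notin A$, put $L_y=(A^\rho|y)1^\infty$. If $X\in Q_c$ first differs from $A^\rho$ at $y$, then $X(y)=1$ and $T(y)=\infty$, and so $X=L_y$. Hence all members of $Q_c$ other than the non-recursive set $A^\rho$ are isolated. This proves (b).

For (c), let $Q'\subseteq Q_c$ be the set of branches of a recursive tree $D$. If $A^\rho\notin Q'$, then $Q'$ consists of isolated points and is open. So assume $A^\rho\in Q'$.

For $x\ge|\rho|$, let $H_x$ begin with $\rho$, agree with $A_x$ on $[|\rho|,x)$, and continue with $01^\infty$. Let $\psi(x)$ be the least $m$ with $H_x|m\notin D$, if there is one. This function is partial recursive.

If $x\notin A$, nestedness gives $A_x|x=A|x$, and hence $H_x=L_{\nu(x)}$. Then $H_x|\nu(x)\preceq A^\rho$, so $\psi(x)>\nu(x)$ if $\psi(x)$ is defined. Since there is no gap bound, $\psi$ is defined for only finitely many $x\notin A$. Thus almost all $L_y$ lie in $Q'$. So $Q'$ contains a neighborhood of $A^\rho$ in $Q_c$, and it is open. ∎

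**Theorem 12.** *Let $T$ be a nested enumeration of a non-recursive set $A$. The following holds for every complexity measure.*

(a) *$\mathcal C(A)^n$ is reliably $BC$-learnable.*

(b) *If $A$ has no gap bound, then every admissible image of $\mathcal C(A)$ is reliably $BC$-learnable, and $bc(\Theta(\mathcal C(A)^n))\le\lfloor n/2\rfloor+1$ for every admissible $\Theta$.*

*Proof.* Define $Q_c$ for tuples by taking joins. By Lemma 11(b), all recursive members of $Q_c$ are isolated. So (a) follows from Lemma 10 with the identity operator.

In (b), $\Theta$ is total on every $Q_c$ by Claim 1 of Theorem 4. For $n=1$, all $Q_c$ are thin, and Lemma 10 gives a reliable learner.

For general $n$ and each odd $j\le n+1$, apply Lemma 10 to the tuples of weight at most $j$. Suppose that $w(g)\in\{j-1,j\}$. Then $g\in\Theta(Q_c)$ for some listed $c$. By Claim 2 of Theorem 4, every such $c$ has at most one stuck entry. Its other components are fixed recursive sets, so $Q_c$ is thin and $g$ is learned. These $\lfloor n/2\rfloor+1$ learners cover all values $0,\ldots,n$ of $w(g)$. ∎

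We can now answer the two questions of Stephan and Zeugmann for their original classes.

**Corollary 13.** *Every r.e. degree that is neither recursive nor high contains a set $A$ with a one-one enumeration such that, for every complexity measure, $\mathcal U(A)$ is reliably $BC$-learnable but not reliably $EX$-learnable. Moreover, $ex(\mathcal C(A)^n)=n+1$ for all $n$.*

*Proof.* Take a deficiency set $A$ of the given degree, with enumeration $T_\kappa$. For $s=1,2,\ldots$, list the numbers $x$ with $T_\kappa(x)=s$ in decreasing order. Let $T(x)$ be the position of $x$ in the resulting list, counted from $0$.

All numbers listed up to round $s$ are below $s$, so $T(x)<T_\kappa(x)$ for $x\in A$. Hence $x<y<T(x)<\infty$ implies $T_\kappa(y)\le T_\kappa(x)$, and $y$ is listed before $x$. Thus $T$ is nested. Now apply Theorems 12(a) and 5 and the two results of [20] quoted in Section 2. ∎

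**Theorem 14.** *There is an r.e. set $A$ such that, for every one-one enumeration of $A$, the following holds.*

(a) *For every complexity measure, all general recursive images of $\mathcal U(A)$ are reliably $BC$-learnable.*

(b) *For every interpolating measure, $\mathcal U(A)$ is not robustly $EX$-learnable.*

*Proof.* Martin and Pour-El [14] constructed a recursively inseparable pair $A,B$ of r.e. sets with the following property. Every axiomatizable extension of the propositional theory with axioms $\{p_x\mid x\in A\}\cup\{\neg p_x\mid x\in B\}$ is a finite extension. In other words, the class $Q=\{X\mid A\subseteq X,\ X\cap B=\emptyset\}$ is thin.

For proper candidates $c$ with empty string $\sigma$, put $Q_c=\{X\in P_c\mid X\cap B=\emptyset\}$. If $F_c$ is total, then $Q_c=\{F_c\}$. If $F_c$ is a string $\rho$ of length $p$, then $Q_c$ arises from the thin class $\{X\in Q\mid X|p=A|p\}$ by replacing the common prefix with $\rho$. So all $Q_c$ are thin, and (a) follows from Lemma 10.

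By inseparability, $\mathcal U(A)\notin NUM$. So (b) follows from Lemma 6(c) and Theorem 8. ∎

## 6 The Limits of Robust $BC$-Learning

In the standard setting, neither the hypothesis nor the bound of Theorem 12(b) can be improved.

**Theorem 15.** *Let $A$ be non-recursive. The following holds in the standard setting.*

(a) *$bc^{\rm rob}(\mathcal U(A)^n)\ge\lfloor n/2\rfloor+1$.*

(b) *If $T$ is nested and $A$ has a gap bound, then $bc^{\rm rob}(\mathcal U(A)^n)\ge n+1$.*

*Proof.* We treat both parts together, using an operator $\Gamma$ with $d$ arguments.

For (a), let $d=2$ and let $\Gamma(X,Y)$ be the symmetric difference of $X$ and $Y$.

For (b), let $d=1$ and let $\psi$ be a gap bound. Replace $\psi(x)$ by the maximum of $\psi(x)$, $x+1$ and the number of steps needed to compute $\psi(x)$. Then $\psi$ is a gap bound with primitive recursive graph and $\psi(x)>x$. Put $y\in\Gamma(X)$ iff there is an $x$ with $\psi(x)=y$, $x\notin X$ and $(x,y]\subseteq X$.

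In both cases, the value of $\Gamma$ at $y$ is a primitive recursive function of the first $y+1$ bits of its arguments. It suffices to prove $bc^{\rm rob}(\mathcal U(A)^{dn})>n$ for all $n$, since an operator may ignore surplus components.

A *state* $\gamma$ of length $p$ is a $d$-tuple of non-decreasing sequences of length $p$ with entries at most $p$. We regard them as initial segments of clocks. They determine a $d$-tuple $A[\gamma]$ of binary strings of length $p$, and hence a string $\Gamma(A[\gamma])$ of length $p$. Let $A^\gamma$ be the tuple of sets obtained by continuing these strings with the values of $A$. For $s\ge p$, an *$s$-move* extends $\gamma$ to a state of length $s+1$ whose new entries are in $\{s,s+1\}$.

*Claim 1. $\Gamma(A^\gamma)$ is finite for every state $\gamma$.*

This is clear for (a). For (b), a witness $x\ge p$ would satisfy $x\notin A$ and $(x,\psi(x)]\subseteq A$, contrary to $\psi(x)\ge\nu(x)$. Each $x<p$ contributes at most one element.

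*Claim 2. For every state $\gamma$ and every $r\in\mathcal R$, there are infinitely many $y$ such that some $s$-move $\gamma'$ with $s\ge\max(y,r(y))$ satisfies $\Gamma(A[\gamma'])(y)=1$.*

For (a), non-recursiveness gives infinitely many $y\in A$ with $y\ge p$ and $T(y)>\max(y,r(y))$. Put $s=T(y)-1$. Extend the first sequence by entries $s$ and the second by entries $s+1$.

For (b), infinitely many $x\in A\cap dom(\psi)$ satisfy $T(x)>\max(\psi(x),r(\psi(x)))$. Otherwise the infinite set $dom(\psi)\setminus A$ would be r.e., although $A$ is simple by Lemma 11. Take such an $x\ge p$, and put $y=\psi(x)$ and $s=T(x)-1$. Extend the sequence by entries $s$ up to position $x$, and by entries $s+1$ afterwards. The resulting string has a $0$ at $x$. By nestedness, it has ones on $(x,y]$. This proves Claim 2.

Let $\gamma_0$ be the state of length $b_0+1$ with all entries $0$. Let $\mathcal G$ consist of the finite sets and all $\Gamma(A[t_1],\ldots,A[t_d])$, where the clocks $t_1,\ldots,t_d$ extend $\gamma_0$.

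Consider the operator that outputs $\Gamma(X_1,\ldots,X_d)$ if $X_1(b_0)=0$, and the sequence $X_1(b_1),X_1(b_2),\ldots$ otherwise. By Lemma 2, its image of $\mathcal U(A)^d$ contains $\mathcal G$. It is general recursive if non-zero input values are read as $1$. Applying it to $n$ groups of components, we see that it remains to prove $bc(\mathcal G^n)>n$.

Suppose that $M_1,\ldots,M_n$ $BC$-learn $\mathcal G^n$ as a team. Define partial recursive predictors by $N_i(\tau)=\varphi_{M_i(\tau)}(|\tau|)$. Say that $N_i$ *errs* on $G$ at $m$ if $N_i(G|m)\downarrow\ne G(m)$. For every $G\in\mathcal G^n$, some $N_i$ is defined and correct at almost all $m$. Thus the case $j=n$ of the following claim is a contradiction.

*Claim 3. For each $j\le n$ there are $g_1,\ldots,g_j\in\mathcal G$ such that, for all finite $Z_{j+1},\ldots,Z_n$, at least $j$ predictors err infinitely often on $g_1\oplus\cdots\oplus g_j\oplus Z_{j+1}\oplus\cdots\oplus Z_n$.*

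This is trivial for $j=0$. Assume it for $j<n$. For a tuple $Z$ of $n-j-1$ finite sets, let $[X,Z]$ denote the join of $g_1,\ldots,g_j$, $X$ and the members of $Z$. If $X$ is a string, this is a string of length $n|X|$.

A *task* is a pair $(Z,I)$, where $I\subseteq\{1,\ldots,n\}$ has $j$ elements. Fix a primitive recursive list in which every task occurs infinitely often. Start with $\gamma_0$ and the first task.

> "Stage $s$. Let $\gamma$ be the current state, $p$ its length, and $(Z,I)$ the current task. If $s\ge p$, look for an $s$-move $\gamma'$, an $i\notin I$ and an $m$ with $p\le m<n(s+1)$ such that $N_i$ errs at $m$ on $[\Gamma(A[\gamma']),Z]$. Allow $s$ steps for the prediction and for each value of $g_1,\ldots,g_j$ occurring up to position $m$. If the search succeeds, pass to the first such $\gamma'$ and to the next task."

We show that every task is completed. Suppose that the construction stays forever at $\gamma$ and $(Z,I)$. Put $G=[\Gamma(A^\gamma),Z]$. By Claim 1 and the induction hypothesis, at least $j$ predictors err infinitely often on $G$. A further one is almost always correct. One of all these predictors, say $N_i$, has $i\notin I$.

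Since $A_s$ converges to $A$, for every $y_0$ we have
$$\Gamma(A[\gamma'])|y_0=\Gamma(A^\gamma)|y_0\quad\text{for all large }s\text{ and all }s\text{-moves }\gamma'.\tag{2}$$

*Case 1. $N_i$ errs infinitely often on $G$.*

Fix an error at some $m\ge p$. By (2), the search succeeds at every sufficiently late stage.

*Case 2. $N_i$ is almost always correct on $G$.*

Choose $y_0\ge p$ above all elements of $\Gamma(A^\gamma)$ such that $N_i$ is correct at all $m\ge y_0$. Let $r(y)$ bound the steps needed for the values of $g_1,\ldots,g_j$ up to $y$ and for all $N_i(G|m)$ with $y_0\le m<n(y+1)$. We can take $r$ recursive.

Apply Claim 2 with $y\ge y_0$ so large that (2) holds for all $s\ge y$. Then $\Gamma(A[\gamma'])$ and $\Gamma(A^\gamma)$ first differ at some $y'\in[y_0,y]$. At $m=ny'+j$, the predictor outputs $G(m)$, and so it errs on $[\Gamma(A[\gamma']),Z]$. Since $s\ge r(y)$, the search succeeds at stage $s$.

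Both cases contradict our assumption. Hence the states converge to total non-decreasing functions $t_1,\ldots,t_d$. The state after stage $s$ is primitive recursive in $s$, and all entries added later exceed $s$. So these functions have primitive recursive graphs and are clocks.

Put $g_{j+1}=\Gamma(A[t_1],\ldots,A[t_d])$. The errors found are preserved, and their positions tend to infinity. Thus, for all $Z$ and $I$, some predictor outside $I$ errs infinitely often on $[g_{j+1},Z]$. This proves Claim 3 and the theorem. ∎

**Corollary 16.** *In the standard setting, let $T$ be a nested enumeration of a non-recursive set $A$, and let $\mathcal V$ be $\mathcal U(A)$ or $\mathcal C(A)$. Then*
$$ex^{\rm rob}(\mathcal V^n)=ex(\mathcal C(A)^n)=n+1,$$
$$bc^{\rm rob}(\mathcal V^n)=\begin{cases}n+1,&\text{if }A\text{ has a gap bound},\\ \lfloor n/2\rfloor+1,&\text{otherwise.}\end{cases}$$
*In particular, $\mathcal U(A)$ is robustly $BC$-learnable iff $A$ has no gap bound.*

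*Proof.* By Theorem 15(a), $\mathcal U(A)^2$ is not robustly $BC$-learnable, so $\mathcal U(A)\notin NUM$. The first line follows from Theorems 4, 5 and 8 together with Lemmas 6 and 11. The second follows from Theorems 4, 12 and 15. ∎

Both cases occur. If $T$ is nested, then so is the enumeration $T'(2x)=T'(2x+1)=2T(x)$ of $A\oplus A$. For coinfinite $A$, this set has the gap bound $\psi(2x)=2x+1$. A set without a gap bound is given next.

## 7 Approximating the Busy Beaver Numbers

Let $S(m)$ be the largest halting time on the blank tape of a two-symbol Turing machine with at most $m$ states [17]. Put $m_k=2^{2^k}$ and
$$A=\mathbb N\setminus\{S(m_k)\mid k\in\mathbb N\}.$$
Let $\kappa(0)=0$. For $x\ge1$, let $\kappa(x)$ be the least $k$ such that some machine with at most $m_k$ states has halting time $x$. Since $x$ states suffice, $\kappa$ is primitive recursive.

A number $x$ lies outside $A$ iff no machine with at most $m_{\kappa(x)}$ states halts later than at time $x$. So (1) is an enumeration of $A$, and we use it to define $\mathcal C=\mathcal C(A)$. The approximation $A[t]$ thus takes $x$ for a record unless a machine from its size class beats it by time $t(x)$.

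**Theorem 17.** *For every complexity measure:*

(a) *All admissible images of $\mathcal C$, and all classes $\mathcal C^n$, are reliably $BC$-learnable.*

(b) *Every admissible image of $\mathcal C^n$ is $EX$-learnable by $n+1$ machines and $BC$-learnable by $\lfloor n/2\rfloor+1$ machines.*

*For Kleene's measure, moreover:*

(c) *$ex(\mathcal C^n)=ex^{\rm rob}(\mathcal C^n)=n+1$ and $bc^{\rm rob}(\mathcal C^n)=\lfloor n/2\rfloor+1$.*

(d) *The class $\mathcal D$ of symmetric differences of two members of $\mathcal C$ satisfies $bc(\mathcal D^n)=bc^{\rm rob}(\mathcal D^n)=n+1$.*

*Proof.* We show that $A$ has no gap bound. Let $\psi$ be partial recursive. Fix a machine which, given the code of a machine $M$, determines the halting time $x$ of $M$, computes $\psi(x)$, and halts after more than $\psi(x)$ further moves.

A machine with at most $m$ states has a code of $O(m\log m)$ bits. So $O(m\log m)$ states suffice to write this code on the blank tape and start the fixed machine. Taking for $M$ a machine with halting time $S(m)$, we obtain
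$$\psi(S(m))<S(m^2)$$
for all large $m$ for which the left side is defined. Since $m_{k+1}=m_k^2$ and $\nu(S(m_k))\ge S(m_{k+1})$, the function $\psi$ is not a gap bound.

The set $A$ is coinfinite. It is not recursive, since otherwise $\nu$ would be a gap bound. Its enumeration is nested, and the relation $T_\kappa(x)\le s$ is primitive recursive. Thus (a) and (b) follow from Lemma 11 and Theorems 4 and 12, and (c) follows from Corollary 16.

For (d), the class $\mathcal D^n$ is a general recursive image of $\mathcal C^{2n}$, which gives the upper bound. The class $\mathcal D$ contains the class $\mathcal G$ from the proof of Theorem 15(a), which gives the lower bound. ∎

By Pitt's theorem, for Kleene's measure the best probability with which all images of $\mathcal C^n$ can be $EX$-learned is exactly $1/(n+1)$. By Theorem 8, no class outside $NUM$ that is closed under finite variants does better. Part (c) also shows that robust $BC$-learnability is not preserved by joins, since $\mathcal C$ has this property and $\mathcal C^2$ does not.

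## 8 Conclusions

The failure of robustness found by Stephan and Zeugmann depends on the set that is approximated. For every hypersimple set, two $EX$-learners suffice for any effective image of the approximations. For a sparse sequence of busy beaver numbers, a single $BC$-learner suffices. These positive results hold for all complexity measures, so they do not rely on programs being coded into running times. The number $n+1$ attained by $n$-fold joins is the least possible for classes outside $NUM$ that are closed under finite variants.

Several questions remain. Our lower bounds for $BC$ use the standard setting, and we have not determined the measures to which they extend. It would also be interesting to characterize the sets and enumerations for which $ex^{\rm rob}(\mathcal U(A))$ is finite.

Finally, the complement of the full set $\{S(1),S(2),S(3),\ldots\}$ also has an enumeration of the form (1). By Corollary 16, for Kleene's measure its approximations are robustly $BC$-learnable iff there is no partial recursive $\psi$ that is defined at infinitely many $S(m)$ and satisfies $\psi(S(m))\ge S(m+1)$ at all of them. This ties a learning problem to the questions about consecutive busy beaver values raised by Aaronson [1].
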